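\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\om}{\overline{\mu}}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\ox}{\overline{x}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp uniform length and complexity bounds for an inexact proximal MM method in nonconvex composite image reconstruction}
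\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Pan and Zeng proposed an inexact proximal majorization-minimization (MM) method for nonconvex composite image reconstruction. They proved that its bounded iterate sequences have finite length when the inner mappings are $C^2$ and a potential function has the KL property. We replace this finiteness statement by a nonasymptotic bound that holds simultaneously for all problems in a definable family with $C^1$ inner mappings. The bound is explicit in the size of the data and in the parameters of the method, and it involves no desingularizing function and no Lipschitz constant of a derivative. Its one remaining constant depends only on the family, and is singly exponential for semialgebraic data. Examples show that this growth, and the dependence on each parameter, cannot be improved. When the proximal parameters stay bounded, the worst-case iteration complexity over such a family drops from $O(\epsilon^{-2})$ to the exact order $\epsilon^{-1}$. For image inpainting the length bound stays bounded as the fidelity term tends to the $\ell_q$ quasi-norm, and for box-constrained deblurring it grows only logarithmically as the fidelity term tends to the zero norm.
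\end{abstract}

\section{Introduction}\label{sec1}

Impulse noise destroys some pixels of an image and leaves the others intact, so the residual of the true image is sparse. Reconstruction models therefore penalize the residual by a concave surrogate of the zero norm (see, e.g., \cite{ZBN}), and add regularizers such as total variation (TV), a box constraint or a low rank term. Li, Pan and Zeng \cite{LPZ} unified these models as
\begin{equation}\label{model}
 \min_{x\in\R^n}\ \Theta(x):=\sum_{i=1}^m\theta(|F_i(x)|)+\psi(T(x))+h(x).
\end{equation}
Here we write matrices as vectors, absorb the regularization weights into $\psi$ and $h$, and set $\Theta=\infty$ outside $\dom h$. The following assumption is in force throughout. It is weaker than the basic assumption of \cite{LPZ}, where $\theta'$ must be locally Lipschitz.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $h:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc), convex, bounded below, and locally Lipschitz relative to $\dom h$.
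\item[(ii)] $F:\mathcal O\to\R^m$ and $T:\mathcal O\to\R^p$ are $C^1$ on an open set $\mathcal O\supset\dom h$.
\item[(iii)] $\psi:\R^p\to\R$ is convex and bounded below, and $\theta:\R_+\to\R_+$ is concave, nondecreasing and $C^1$.
\end{enumerate}
\end{assumption}

Typical fidelity functions, numbered as in \cite{LPZ}, are
\begin{equation}\label{thetas}
 \theta_3(t)=\frac{t}{t+\varepsilon},\qquad
 \theta_4(t)=\frac{1-e^{-\varepsilon t}}{1-e^{-\varepsilon}},\qquad
 \theta_5(t)=(t+\varepsilon)^q\quad(0<q<1).
\end{equation}
The method of \cite{LPZ} minimizes a strongly convex local model of $\Theta$ at each step, up to a relative error of the type used in \cite{BPR20}. The main theorem in \cite[Section 4.1]{LPZ} assumes that the iterates are bounded, that $F$ and $T$ are $C^2$, and that a potential function has the Kurdyka-\L ojasiewicz (KL) property. It concludes that $\sum_k\|x^{k+1}-x^k\|<\infty$ and that the limit is stationary. In the applications, the KL property is verified through definability in an o-minimal structure.

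Theorems of this kind originate in the KL framework of \cite{ABS}. For composite problems see \cite{Pauwels,TLP}, and the recent framework of Xu, Li and Pong \cite{XLP}, which for model-based methods needs only the KL property of a weakly convex objective. These results control the tail of one sequence through an unknown desingularizing function, from an unknown index on. They do not say how long the whole path is, or how its length depends on the observation, the blur, the algorithmic parameters or $\varepsilon$. The last question matters because the surrogates \eqref{thetas} are used close to their singular limits: the inpainting tests in \cite{LPZ} take $\theta_5$ with $\varepsilon=10^{-5}$, and $|\theta_5''(0)|$ is of order $\varepsilon^{q-2}$. The standard nonasymptotic guarantee for methods of this type is that $O(\epsilon^{-2})$ iterations give an $\epsilon$-stationary point \cite{CGT,DP}.

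More is known for gradient dynamics. Kurdyka \cite{Kurdyka} bounded the lengths of all gradient curves of a definable function in a bounded set. D'Acunto and Kurdyka \cite{DK}, whose work is the closest to ours in spirit, made this bound uniform over definable families and explicit for polynomials. In discrete time, Josz \cite{Josz} obtained a length bound that is uniform in the initial point, and an $o(1/k)$ rate for the smallest gradient norm. His result concerns the gradient method with small steps on one definable function with a locally Lipschitz gradient, and its constants depend on that function in an unspecified way. Related estimates for nonsmooth methods appear in \cite{JLL,LS}. Explicit path length bounds under convexity or a Polyak-\L ojasiewicz inequality are given in \cite{GBR}.

\subsection{Main contribution}

We determine the worst-case length of the iterate sequence of the method in \cite{LPZ}, without changing the method. Let $\ug$ be its lower bound on the proximal parameters, $\varrho$ its bound on the condition number of the metrics, and $\om$ its bound on the relative errors.

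\begin{itemize}
\item[(i)] For every definable family of problems \eqref{model} there is one constant $C$ such that every bounded run on every member of the family satisfies
\begin{equation}\label{intro-bound}
 \sum_{k\ge0}\|x^{k+1}-x^k\|\le C\,(2+\om)\Big(\sqrt{\varrho}\,R+\frac{W}{\sqrt{\ug}}\Big)
\end{equation}
and converges to a stationary point (Theorem \ref{main}). Here $R$ is the diameter of a region containing the iterates, and $W$ is the explicit size \eqref{W} of the data on that region. No second derivative, no modulus of continuity of $F'$, $T'$ or $\theta'$, and no upper bound on the accepted proximal parameters enters. For semialgebraic data described with $D$ variables and degree $d$, one can take $C=d^{O(D)}$.

\item[(ii)] If the accepted proximal parameters are bounded, the sum of the stationarity residuals obeys a similar bound. Hence only $O(1/\epsilon)$ iterates fail to be $\epsilon$-stationary, uniformly over the family (Corollary \ref{complexity}). For the two imaging models of \cite{LPZ}, we obtain length bounds that stay bounded, or grow logarithmically, in the singular limit of $\varepsilon$ (Corollaries \ref{deblur} and \ref{inpaint}).

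\item[(iii)] These bounds are sharp. The constant $C$ must be as large as $d^{\Omega(D)}$, none of the powers of $\om$, $\varrho$ and $1/\ug$ in \eqref{intro-bound} can be lowered, and the order $1/\epsilon$ is attained (Section \ref{sec6}).
\end{itemize}

Our hypothesis is definability, which covers the applications in \cite{LPZ} but is more restrictive than the KL property. Some such restriction is necessary: over all KL problems, \eqref{intro-bound} fails for every $C$, already in dimension three (Remark \ref{rem-KL}).

As in \cite{Kurdyka,DK,BDLM}, we compare the iterates with a \emph{talweg}, that is, a curve through the most nearly stationary point of each level set. For a smooth function the comparison follows from the chain rule. In \eqref{model}, progress is governed by the decrease of a model, which may be tiny where the slope of $\Theta$ is large. The usual passage from one to the other \cite{DIL} costs the Lipschitz constants that we wish to avoid. Our main new step is to follow the multipliers of the subproblem along the talweg and to use their variation instead (Lemma \ref{key}).

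Section \ref{sec2} collects the preliminaries and Section \ref{sec3} recalls the method. The main results are proved in Section \ref{sec4} and applied to image reconstruction in Section \ref{sec5}. Section \ref{sec6} contains the lower bounds, and Section \ref{sec7} some closing comments.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\mathcal I$ for the identity, and $\|u\|_{\mathcal Q}^2:=\langle u,\mathcal Qu\rangle$. The length of a curve $a$ is $\len(a)$. For a proper convex function $g$, a point $a\in\dom g$ and $\delta\ge0$, let
\[
 \partial_\delta g(a):=\{u\mid g(a')\ge g(a)+\langle u,a'-a\rangle-\delta\ \text{ for all }a'\}.
\]
We denote by $\Lip g\in[0,\infty]$ the Lipschitz constant of $g$ on the whole space, which is $\infty$ if $g$ is not finite. Every element of $\partial_\delta g(a)$ has norm at most $\Lip g$.

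\subsection{Stationary points and the model gap}

For $z\in\dom h$, put $\omega_i(z):=\theta'(|F_i(z)|)$, $\ell_{F_i}(x;z):=F_i(z)+\langle\nabla F_i(z),x-z\rangle$ and $\ell_T(x;z):=T(z)+T'(z)(x-z)$. The convex model used in \cite{LPZ} is
\[
 \Theta(x;z):=\sum_{i=1}^m\Big[\theta(|F_i(z)|)+\omega_i(z)\big(|\ell_{F_i}(x;z)|-|F_i(z)|\big)\Big]+\psi(\ell_T(x;z))+h(x),
\]
and $\Theta(z;z)=\Theta(z)$. We call $z$ \emph{stationary} if it minimizes $\Theta(\cdot;z)$. By convex subdifferential calculus, this is the notion used in \cite{LPZ}. For $\beta>0$ define the \emph{model gap} and the \emph{residual} by
\begin{equation}\label{gap}
 \Delta_\beta(z):=\Theta(z)-\min_x\Big\{\Theta(x;z)+\frac\beta2\|x-z\|^2\Big\},\qquad
 s_\beta(z):=\sqrt{2\beta\Delta_\beta(z)}.
\end{equation}
For the proximal gradient method, this residual and its monotonicity in $\beta$ appear in \cite{KNS}.

A triple $(\xi,y,\zeta)\in\R^m\times\R^p\times\R^n$ is a \emph{multiplier} at $z$ if, with
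\begin{equation}\label{v}
 v:=\sum_{i=1}^m\omega_i(z)\xi_i\nabla F_i(z)+T'(z)^*y+\zeta\qquad\text{and}\qquad \ox:=z-v/\beta,
\end{equation}
one has
\begin{equation}\label{kkt}
 \xi_i\in\partial|\cdot|\big(\ell_{F_i}(\ox;z)\big)\ \text{ for all }i,\qquad y\in\partial\psi(\ell_T(\ox;z)),\qquad \zeta\in\partial h(\ox).
\end{equation}
All terms of the model except $h$ are finite, so these are necessary and sufficient optimality conditions for the problem in \eqref{gap}. Thus a multiplier exists, and $\ox$ is the unique minimizer.

\begin{lemma}\label{lem-gap}
Let $z\in\dom h$ and $\beta>0$.
\begin{itemize}
\item[(i)] $\Delta_\beta$ is nonnegative and lsc on $\dom h$, and it vanishes exactly at the stationary points.
\item[(ii)] $\Delta_\beta(z)$ is nonincreasing in $\beta$, and $s_\beta(z)$ is nondecreasing in $\beta$.
\item[(iii)] If $\Delta\ge\Delta_\beta(z)$, every multiplier at $z$ satisfies
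\[
 \|v\|\le\sqrt{2\beta\Delta},\quad \omega_i(z)\big(|F_i(z)|-\xi_iF_i(z)\big)\le\Delta,\quad
 y\in\partial_\Delta\psi(T(z)),\quad \zeta\in\partial_\Delta h(z).
\]
In particular, $s_\beta(z)$ dominates the usual residual $\beta\|\ox-z\|$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} On $\dom h$, the function $\Delta_\beta$ is a supremum of continuous functions. It is nonnegative because $x=z$ is feasible in \eqref{gap}. It vanishes exactly when $z$ solves that problem, that is, when $0\in\partial\Theta(\cdot;z)(z)$.

\noindent{\bf(ii)} The first claim is clear. For $\beta'\ge\beta$, test the problem defining $\Delta_{\beta'}(z)$ with $z+(\beta/\beta')(\ox-z)$. Convexity of the model gives $\Delta_{\beta'}(z)\ge(\beta/\beta')\Delta_\beta(z)$.

\noindent{\bf(iii)} Put
\[
 e_\psi:=\psi(T(z))-\psi(\ell_T(\ox;z))-\langle y,T(z)-\ell_T(\ox;z)\rangle,\qquad
 e_h:=h(z)-h(\ox)-\langle\zeta,z-\ox\rangle .
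\]
By \eqref{kkt}, these numbers are nonnegative, $y\in\partial_{e_\psi}\psi(T(z))$ and $\zeta\in\partial_{e_h}h(z)$. Substituting $|\ell_{F_i}(\ox;z)|=\xi_i\ell_{F_i}(\ox;z)$ and \eqref{v} into \eqref{gap} gives
\[
 \Delta_\beta(z)=\sum_{i=1}^m\omega_i(z)\big(|F_i(z)|-\xi_iF_i(z)\big)+e_\psi+e_h+\frac{\|v\|^2}{2\beta}.
\]
Every term on the right is nonnegative, so each is at most $\Delta$.
\end{proof}

\subsection{Definable families}

Fix an o-minimal structure on the real field \cite{vdD,vdDM}. A set of problems \eqref{model} satisfying Assumption \ref{ass}, with fixed $n,m,p$, is a \emph{definable family} if the graphs of $\theta,F,T,\psi,h$ are the fibers of five definable sets over a common finite-dimensional parameter. A single definable problem is a special case. The functions \eqref{thetas} are jointly definable in $(t,\varepsilon,q)$ in the structure $\R_{\exp}$.

Let $f$ be a real function on a compact set $\mathcal R\subset\R$. A point of $\mathcal R$ is a \emph{break point} of $f$ if it lies in no open interval contained in $\mathcal R$ on which $f$ is $C^1$ and $\sign f'$ is constant. We use two standard facts.

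\begin{itemize}
\item[(F1)] A definable function of this kind has finitely many break points, and their number is bounded in a definable family. This follows from the $C^1$ monotonicity theorem and uniform finiteness \cite{vdD,vdDM}.
\item[(F2)] Let a subset of $\R^{k_0}$ be defined by a prenex formula with quantifier blocks of sizes $k_1,\dots,k_j$ and with $s$ polynomials of degree at most $d$, where $d\ge2$. If $k_0$ and $j$ are bounded by an absolute constant, the set has a quantifier-free description in which the number and the degrees of the polynomials are at most $(sd)^{O(k_1\cdots k_j)}$ \cite[Theorem 14.16]{BPR}.
\end{itemize}

\begin{definition}
Let $d\ge2$ and $\vartheta(t):=\sum_i\theta(t_i)$. Problem \eqref{model} has \emph{algebraic format} $(D,d)$ if $F$ and $T$ are polynomial of degree at most $d$, and each of the sets
\[
 \{(t,\vartheta(t),\nabla\vartheta(t))\mid t\in\R^m_+\},\quad
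 \{(a,\psi(a),y)\mid y\in\partial\psi(a)\},\quad
 \{(x,h(x),\zeta)\mid \zeta\in\partial h(x)\}
\]
is a coordinate projection of a subset of $\R^D$ defined by polynomial equations of degree at most $d$.
\end{definition}

The coefficients are unrestricted, and necessarily $D\ge\max\{n,m,p\}$. An inequality $g\ge0$ costs one more variable, since it can be written as $g=\tau^2$.

\section{Inexact proximal MM algorithm}\label{sec3}

The following is the method of \cite{LPZ}. We allow arbitrary tolerances $\mu_k\ge0$.

\begin{algo}\label{alg}
Choose $\varrho>1$, $0<\ug\le\og$, numbers $\mu_k\ge0$, and $x^0\in\dom h$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $x^k$ is stationary. Otherwise pick $\gamma_{k,0}\in[\ug,\og]$.
\item For $j=0,1,\dots$:
\begin{itemize}
\item[(a)] Pick a symmetric $\mathcal Q_{k,j}$ with $\gamma_{k,j}\mathcal I\preceq\mathcal Q_{k,j}\preceq\varrho\gamma_{k,j}\mathcal I$, and set $\Theta_{k,j}(x):=\Theta(x;x^k)+\frac12\|x-x^k\|^2_{\mathcal Q_{k,j}}$. Find $x^{k,j}$ with
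\begin{equation}\label{inexact}
 \Theta_{k,j}(x^{k,j})<\Theta(x^k),\qquad
 \Theta_{k,j}(x^{k,j})-\min\Theta_{k,j}\le\frac{\mu_k}2\big(\Theta(x^k)-\Theta_{k,j}(x^{k,j})\big).
\end{equation}
\item[(b)] If $\Theta(x^{k,j})\le\Theta_{k,j}(x^{k,j})$, set $x^{k+1}:=x^{k,j}$ and $\gamma_k:=\gamma_{k,j}$, and leave the inner loop. Otherwise set $\gamma_{k,j+1}:=\varrho\gamma_{k,j}$.
\end{itemize}
\end{enumerate}
\end{algo}

At a nonstationary point the exact minimizer of $\Theta_{k,j}$ satisfies \eqref{inexact}. A run that stops is extended by repeating its last point. We write $\sigma_k:=2/(2+\mu_k)\in(0,1]$.

\begin{lemma}\label{lem-step}
Let $\gamma=\gamma_{k,j}$ and $G:=\Theta(x^k)-\min\Theta_{k,j}$. Then
\[
 \Theta(x^k)-\Theta_{k,j}(x^{k,j})\ge\sigma_kG,\qquad
 \gamma\|x^{k,j}-x^k\|^2\le8G,\qquad
 G\ge\Delta_{\varrho\gamma}(x^k)\ge\frac{s_{\varrho\ug}(x^k)^2}{2\varrho\gamma}.
\]
\end{lemma}
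\begin{proof}
The first inequality is a rearrangement of the second condition in \eqref{inexact}. At both $x^k$ and $x^{k,j}$, the value of $\Theta_{k,j}$ exceeds its minimum by at most $G$. By strong convexity both points lie within $\sqrt{2G/\gamma}$ of the minimizer, which gives the second inequality. The last two follow from $\mathcal Q_{k,j}\preceq\varrho\gamma\mathcal I$, $\gamma\ge\ug$ and Lemma \ref{lem-gap} (ii).
\end{proof}

\begin{lemma}\label{lem-loop}
Let $x^*\in\dom h$ be nonstationary and let $\om\ge0$. There are a neighborhood $\mathcal U$ of $x^*$ and $\Gamma>0$ such that the test in step 2(b) is passed whenever $x^k\in\mathcal U$, $\mu_k\le\om$ and $\gamma_{k,j}\ge\Gamma$. In particular, every inner loop is finite.
\end{lemma}
\begin{proof}
Take a small open ball $\mathcal U$ around $x^*$ whose closure lies in $\mathcal O$. By Lemma \ref{lem-gap} (i) and Assumption \ref{ass}, we may assume that there are $c,M>0$ with
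\[
 s_{\varrho\ug}(z)\ge c\quad\text{and}\quad\Theta(z)-\Theta(x;z)\le M\|x-z\|\qquad\forall z\in\mathcal U\cap\dom h,\ x\in\R^n.
\]
The second inequality holds for $x$ near $z$ by local Lipschitz continuity, and extends to all $x$ by convexity. Write $u=x^{k,j}-x^k$ and $\gamma=\gamma_{k,j}$. Lemma \ref{lem-step} gives
\[
 \frac\gamma2\|u\|^2+\frac{c^2}{(2+\om)\varrho\gamma}\le\Theta(x^k)-\Theta(x^{k,j};x^k)\le M\|u\|.
\]
Hence $c'\le\gamma\|u\|\le2M$, where $c':=c^2/((2+\om)\varrho M)$. Since $\theta$ is concave, $\psi$ is locally Lipschitz, and $F',T'$ are uniformly continuous on compact sets, we have $\Theta(x^k+u)-\Theta(x^k+u;x^k)\le o(\|u\|)$ uniformly for $x^k\in\mathcal U$. For large $\gamma$ this difference is therefore at most $\frac{c'}2\|u\|\le\frac\gamma2\|u\|^2$, and the test is passed.
\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

Fix $x^0\in\dom h$, a number $E>0$ with $E\ge\Theta(x^0)-\inf\Theta$, and a closed ball $B$ such that
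\[
 K:=\{x\in B\mid\Theta(x)\le\Theta(x^0)\}
\]
is nonempty. The lsc function $h$ is bounded on $K$, so the closure of $K$ lies in $\dom h$, where $\Theta$ is continuous. Thus $K$ is compact. Define
\begin{gather*}
 R:=\diam K,\qquad H(t):=\int_0^t\sqrt{\theta'(|\tau|)/|\tau|}\,d\tau\quad(t\in\R),\qquad J:=\sum_{i=1}^m\diam H(F_i(K)),\\
 M_\psi:=\sup\big\{\|y\|\ \big|\ y\in\partial_E\psi(T(z)),\ z\in K\big\},\\
 M_h:=\min\Big\{\Lip h,\ \max_{z\in K}\big(\sqrt m\,\theta'(0)\|F'(z)\|+M_\psi\|T'(z)\|\big)\Big\}.
\end{gather*}
We have $M_\psi\le\Lip\psi$. Moreover $M_\psi$ is always finite, because
\begin{equation}\label{Mpsi}
 \|y\|\le E+\max_{\|e\|\le1}\psi(a+e)-\psi(a)\qquad\forall y\in\partial_E\psi(a).
\end{equation}
The size of the data on $K$ is measured by
\begin{equation}\label{W}
 W:=\sqrt E+J+\sqrt{M_\psi\diam T(K)}+\sqrt{M_hR}.
\end{equation}

\subsection{A talweg with multipliers}

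Fix $\beta>0$. Let $\mathcal M$ be the set of all triples $(r,\Delta,w)$ with $w=(z,F(z),T(z),\xi,y,\zeta)$, where
\[
 z\in K,\qquad r=\Theta(z),\qquad \Delta=\Delta_\beta(z)\le E,\qquad (\xi,y,\zeta)\text{ is a multiplier at }z.
\]
By Lemma \ref{lem-gap} (iii) and \eqref{v}, the points of $\mathcal M$ satisfy
\begin{equation}\label{mult-bound}
 |\xi_i|\le1,\qquad\|y\|\le M_\psi,\qquad\|\zeta\|\le M_h+\sqrt{2\beta E}.
\end{equation}
The set $\mathcal M$ is also closed. Indeed, along a convergent sequence in $\mathcal M$ the points $\ox$ converge by \eqref{v}, and \eqref{kkt} passes to the limit. The limit of $\ox$ then lies in $\dom h$, where $h$ is continuous, so the relations $r=\Theta(z)$ and $\Delta=\Delta_\beta(z)$ pass to the limit as well. Hence $\mathcal M$ is compact. Let $\mathcal R$ be its projection onto the $r$-axis, and let $\uD(r)$ be the least value of $\Delta$ over the level $r\in\mathcal R$.

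\begin{definition}
A \emph{talweg with at most $N$ pieces}, $N\ge1$, consists of a partition of $\mathcal R$ into at most $N$ points and open intervals, together with a $C^1$ map $w$ on each open interval $I$, such that $(r,\uD(r),w(r))\in\mathcal M$ for all $r\in I$, and $\uD$ and all coordinates of $w$ are monotone on $I$.
\end{definition}

\begin{proposition}\label{prop-N}
\begin{itemize}
\item[(i)] For every definable family there is an $N$ such that a talweg with at most $N$ pieces exists for every member of the family and all $x^0,E,B,\beta$.
\item[(ii)] For problems of algebraic format $(D,d)$, one can take $N=d^{cD}$ with an absolute constant $c$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(i)} The sets $\mathcal M$ form a definable family, indexed by the parameter of the problem and by $x^0,E,B,\beta$. Let $(\uD(r),w(r))$ be the lexicographic minimum of the compact fiber of $\mathcal M$ over $r$. By (F1), the total number of break points of its coordinates is bounded over the family. These points include the boundary of $\mathcal R$. Together with the open intervals into which they cut $\mathcal R$, they form the required partition.

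\noindent{\bf(ii)} A lexicographic minimum over all coordinates would be too costly here, so we break ties with a single linear form. For each $r\in\mathcal R$ the set $\mathcal M_r:=\{w\mid(r,\uD(r),w)\in\mathcal M\}$ is compact. The concave function $e\mapsto\min_{w\in\mathcal M_r}\langle e,w\rangle$ is differentiable almost everywhere, and wherever it is differentiable the minimizer is unique. The set of pairs $(r,e)$ for which uniqueness fails is semialgebraic. By Fubini's theorem we may therefore fix an $e$ for which the minimizer is unique for almost every $r$.

Introduce variables for $\ox$, $|F_i(z)|$, $\omega_i(z)$, $|\ell_{F_i}(\ox;z)|$ and the function values in \eqref{gap}. The value $h(z)$ can be read from the format, because $\partial h(z)\ne\emptyset$ on $\dom h$ by Assumption \ref{ass} (i). Then \eqref{gap}--\eqref{kkt} show that $\mathcal M$ is a projection of a set defined by equations of degree $O(d)$ in $O(D)$ variables. By summing squares, one equation suffices. For each coordinate $w_l$ of $w$, fact (F2) now describes
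\[
 \mathcal P_l:=\{(r,\Delta,\langle e,w\rangle,w_l)\mid(r,\Delta,w)\in\mathcal M\}\subset\R^4
\]
by $d^{O(D)}$ polynomials of degree $d^{O(D)}$.

Let $w_l(r)$ be the last entry of the lexicographic minimum of the fiber of $\mathcal P_l$ over $r$; the first entry is $\uD(r)$. The break points of $w_l$ and of $\uD$ are defined from $\mathcal P_l$ by formulas in which the number of variables is an absolute constant. By (F1) and (F2), they form finite sets described by $d^{O(D)}$ univariate polynomials of degree $d^{O(D)}$. Since $w$ has $O(D)$ coordinates, there are $d^{O(D)}$ break points in total.

On each remaining open interval, $\uD$ and $w:=(w_l)_l$ are $C^1$ with monotone coordinates. For almost every $r$, the vector $w(r)$ is the unique minimizer of $\langle e,\cdot\rangle$ on $\mathcal M_r$, so $(r,\uD(r),w(r))\in\mathcal M$. As $\mathcal M$ is closed, this holds on the whole interval.
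\end{proof}

The next lemma shows that the model gap cannot be small on a long interval of levels. It may be viewed as a quantitative Sard estimate, in the sense of Yomdin \cite{Yomdin}, for the model gap.

\begin{lemma}\label{key}
Let $[r',r'']$ lie in an open piece of a talweg, and suppose that $\uD\le\Delta$ on $[r',r'']$ for some $\Delta>0$. Then, with all lengths taken over $[r',r'']$,
\begin{equation}\label{key-ineq}
\begin{aligned}
 \frac{r''-r'}{\sqrt\Delta}\le{}&2\sqrt\Delta+\sqrt{2\beta}\,\len(z)+\sqrt2\sum_{i=1}^m\len(H\circ F_i\circ z)\\
 &+2\sqrt{\len(y)\len(T\circ z)}+2\sqrt{\len(\zeta)\len(z)}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We estimate the increment of each term of $\Theta$ along $z(\cdot)$, using Lemma \ref{lem-gap} (iii).

First consider the convex terms. Let $g$ be proper and convex, and let $a,u$ be $C^1$ curves on $[r',r'']$ with $u(r)\in\partial_\Delta g(a(r))$. Cut $[r',r'']$ into $k$ subintervals on each of which $a$ has length $\len(a)/k$. On such a subinterval $[t',t'']$,
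\begin{align*}
 g(a(t''))-g(a(t'))&\le\Delta+\langle u(t''),a(t'')-a(t')\rangle\\
 &\le\Delta+\int_{t'}^{t''}\langle u,\dot a\rangle\,dr+\len\big(u|_{[t',t'']}\big)\frac{\len(a)}k .
\end{align*}
Summing these inequalities and taking $k=1+\lfloor\sqrt{\len(u)\len(a)/\Delta}\rfloor$ yields
\begin{equation}\label{convex-term}
 g(a(r''))-g(a(r'))\le\int_{r'}^{r''}\langle u,\dot a\rangle\,dr+\Delta+2\sqrt{\Delta\len(u)\len(a)}.
\end{equation}
This applies to $(g,a,u)=(\psi,T\circ z,y)$ and to $(g,a,u)=(h,z,\zeta)$.

Next consider a fidelity term. The function $f:=F_i\circ z$ is $C^1$ and monotone, and $\theta(|f|)$ is Lipschitz. The derivatives of both vanish at almost every zero of $f$. Where $f\ne0$,
\[
 \Big|\frac{d}{dr}\theta(|f|)-\omega_i\xi_i\dot f\Big|=\phi\,|\dot f|,\qquad\text{with }\ \phi:=\omega_i(1-\xi_i\sign f).
\]
We have $0\le\phi\le2\theta'(|f|)$ and $\phi|f|\le\Delta$. Multiplying these bounds gives $\phi\le\sqrt{2\Delta}\,H'(f)$. Consequently,
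\begin{equation}\label{fid-term}
 \theta(|f(r'')|)-\theta(|f(r')|)\le\int_{r'}^{r''}\omega_i\xi_i\dot f\,dr+\sqrt{2\Delta}\,\len(H\circ f).
\end{equation}

Now add \eqref{fid-term} for all $i$ and the two instances of \eqref{convex-term}. The left sides sum to $\Theta(z(r''))-\Theta(z(r'))=r''-r'$. By \eqref{v}, the integrals sum to $\int\langle v,\dot z\rangle\,dr\le\sqrt{2\beta\Delta}\,\len(z)$. Dividing by $\sqrt\Delta$ gives \eqref{key-ineq}.
\end{proof}

The function $\uD$ is positive on each open piece $I$. Otherwise, being monotone and nonnegative, it would vanish on a nondegenerate subinterval, contradicting \eqref{key-ineq} as $\Delta\downarrow0$. Hence $I$ is partitioned into the (possibly empty) intervals
\[
 I_j:=\{r\in I\mid E_j/4<\uD(r)\le E_j\},\qquad E_j:=4^{-j}E,\quad j=0,1,\dots
\]
Define $\chi:=E_j^{-1/2}$ on $I_j$. Let $S$ be the largest value of $\int_I\chi\,dr$ over the open pieces $I$, with $S=0$ if there are none.

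\begin{proposition}\label{prop-S}
$S\le6\sqrt{n+p}\,(\sqrt\beta R+W)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{key} with $\Delta=E_j$ to compact intervals exhausting $I_j$, and sum over $j$. Using $\sum_j\sqrt{E_j}=2\sqrt E$ and the Cauchy-Schwarz inequality, we obtain
\begin{align*}
 \int_I\chi\,dr\le{}&4\sqrt E+\sqrt{2\beta}\len(z)+\sqrt2\sum_i\len(H\circ F_i\circ z)\\
 &+2\sqrt{\len(y)\len(T\circ z)}+2\sqrt{\len(\zeta)\len(z)},
\end{align*}
where the lengths are now taken over $I$. A curve in $\R^k$ with monotone coordinates has length at most $\sqrt k$ times its diameter. By \eqref{mult-bound}, the right side is therefore at most
\[
 4\sqrt E+\sqrt{2n\beta}\,R+\sqrt2J+2\sqrt{2pM_\psi\diam T(K)}+2\sqrt{2n\big(M_h+\sqrt{2\beta E}\big)R}.
\]
The last term is at most $2\sqrt{2nM_hR}+2\sqrt{nE}+\sqrt{2n\beta}\,R$. Comparing with \eqref{W} completes the proof.
\end{proof}

\subsection{Uniform length bound and global convergence}

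We now pass from the integral to a sum over steps. Some care is needed because the residual may change by an arbitrary factor within one step.

\begin{proposition}\label{prop-sum}
Suppose that a talweg with at most $N$ pieces exists. Let $\{x^k\}\subset\dom h$ be any sequence starting at $x^0$, and let the numbers $a_k\ge0$ satisfy
\begin{equation}\label{descent}
 \delta_k:=\Theta(x^k)-\Theta(x^{k+1})\ge\max\{a_ks_\beta(x^k),\ \beta a_k^2\}\qquad\forall k.
\end{equation}
Then
\begin{equation}\label{sum-ineq}
 \sum_{k:\,x^k\in B}a_k\le\frac N{\sqrt\beta}\big(3\sqrt E+\sqrt2S\big)\le12N\sqrt{n+p}\,\Big(R+\frac W{\sqrt\beta}\Big).
\end{equation}
\end{proposition}
\begin{proof}
The levels $r_k:=\Theta(x^k)$ are nonincreasing and $\sum_k\delta_k\le E$. In particular, $x^k\in B$ implies $x^k\in K$. We divide these indices into three classes.

\emph{Class 1: $\Delta_\beta(x^k)>E$.} Here $a_k\le\delta_k/\sqrt{2\beta E}$, so this class contributes at most $\sqrt{E/\beta}$.

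For every other index, $r_k$ lies in a piece $I$ of the talweg and $\Delta_\beta(x^k)\ge\uD(r_k)$.

\emph{Class 2: $r_{k+1}\notin I$.} A monotone sequence leaves each piece at most once, and $a_k\le\sqrt{\delta_k/\beta}$. This class contributes at most $N\sqrt{E/\beta}$.

\emph{Class 3: $[r_{k+1},r_k]\subset I$.} If $I$ is a point then $a_k=0$, so let $I$ be open. Let $j$ be the smallest index for which $I_j$ meets $[r_{k+1},r_k]$. Then
\[
 \frac{\delta_k}{\sqrt{E_j}}\le\int_{r_{k+1}}^{r_k}\chi\,dr,
\]
and $I_j$ contains $r_k$ or $r_{k+1}$ because $\uD$ is monotone. If $r_k\in I_j$, then $s_\beta(x^k)\ge\sqrt{\beta E_j/2}$, and the first bound in \eqref{descent} gives
\[
 a_k\le\sqrt{2/\beta}\int_{r_{k+1}}^{r_k}\chi\,dr.
\]
If $r_k\notin I_j$, the levels enter $I_j$ at this step, which happens at most once for each $j$. The second bound in \eqref{descent} then gives
\[
 a_k\le\sqrt{\frac{\delta_k}\beta}\le\frac1{2\sqrt\beta}\Big(\frac{\delta_k}{\sqrt{E_j}}+\sqrt{E_j}\Big)
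 \le\frac1{2\sqrt\beta}\Big(\int_{r_{k+1}}^{r_k}\chi\,dr+\sqrt{E_j}\Big).
\]
The intervals $(r_{k+1},r_k)$ are disjoint, so each piece contributes at most $(\sqrt2S+\sqrt E)/\sqrt\beta$.

Adding the three classes proves the first inequality in \eqref{sum-ineq}. The second follows from Proposition \ref{prop-S}, $\sqrt E\le W$ and $3+6\sqrt2<12$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let problem \eqref{model} belong to a definable family, or have algebraic format $(D,d)$, and let $N$ be the corresponding constant of Proposition \ref{prop-N}. Then every run of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(i)] For every closed ball $B$ that contains an iterate,
\begin{equation}\label{main-ineq}
 \sum_{k:\,x^k\in B}\frac{\|x^{k+1}-x^k\|}{2+\mu_k}\le24N\sqrt{n+p}\,\Big(\sqrt\varrho\,R+\frac W{\sqrt{\ug}}\Big).
\end{equation}
\item[(ii)] If $\sup_k\mu_k<\infty$, then either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a stationary point.
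\end{itemize}
In particular, a run that stays in $B$ and has $\mu_k\le\om$ satisfies \eqref{intro-bound} with $C=24N\sqrt{n+p}$.
\end{theorem}
\begin{proof}
{\bf(i)} Take $\beta=\varrho\ug$ and $a_k=\sigma_k\|x^{k+1}-x^k\|/(4\sqrt\varrho)$. Let $G$ be the quantity of Lemma \ref{lem-step} for the accepted trial at step $k$. That lemma and the test in step 2(b) give $\delta_k\ge\sigma_kG$, as well as
\[
 a_ks_\beta(x^k)\le\frac{\sigma_k}{4\sqrt\varrho}\sqrt{\frac{8G}{\gamma_k}}\sqrt{2\varrho\gamma_kG}=\sigma_kG,
 \qquad
 \beta a_k^2\le\frac{\sigma_k^2\,\ug}{16}\cdot\frac{8G}{\gamma_k}\le\sigma_kG.
\]
Thus \eqref{descent} holds. Multiplying \eqref{sum-ineq} by $2\sqrt\varrho$ gives \eqref{main-ineq}.

\noindent{\bf(ii)} We may assume that the run does not stop and has a cluster point $x^*$. Let $B$ be the closed unit ball centered at $x^*$. By (i) there is an index $k_0$ such that $\|x^{k_0}-x^*\|<1/2$ and the steps $k\ge k_0$ that start in $B$ have total length less than $1/2$. By induction, $x^k\in B$ for all $k\ge k_0$. Hence the sequence has finite length and converges to $x^*\in K\subset\dom h$.

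Suppose that $x^*$ is not stationary. For large $k$, Lemma \ref{lem-loop} gives $\gamma_k\le\max\{\og,\varrho\Gamma\}$, and Lemma \ref{lem-gap} (i) bounds $s_{\varrho\ug}(x^k)$ away from zero. By Lemma \ref{lem-step}, $\delta_k$ is then bounded away from zero. This contradicts $\inf\Theta>-\infty$.
\end{proof}

A second choice of $a_k$ gives the iteration complexity.

\begin{corollary}\label{complexity}
In the setting of Theorem \ref{main}, suppose that $\mu_k\le\om$ and $\gamma_k\le\widetilde\gamma$ for all $k$, and put $\beta=\varrho\widetilde\gamma$. Then
\[
 \sum_{k:\,x^k\in B}s_\beta(x^k)\le\Sigma:=12N\sqrt{n+p}\,(2+\om)\big(\beta R+\sqrt\beta\,W\big).
\]
Hence, for every $\epsilon>0$, at most $\Sigma/\epsilon$ iterates in $B$ have $s_\beta(x^k)>\epsilon$.
\end{corollary}
\begin{proof}
By Lemmas \ref{lem-step} and \ref{lem-gap} (ii), $\delta_k\ge\sigma_k\Delta_\beta(x^k)=\sigma_ks_\beta(x^k)^2/(2\beta)$. So \eqref{descent} holds with $a_k=\sigma_ks_\beta(x^k)/(2\beta)$, and Proposition \ref{prop-sum} applies.
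\end{proof}

\begin{remark}\label{rem-gamma}
{\bf(a)} If $\Theta(x)\le\Theta(x;z)+\frac L2\|x-z\|^2$ for all $x,z\in\dom h$, then one can take $\widetilde\gamma=\max\{\og,\varrho L\}$. For affine $F$ and $T$ this holds with $L=0$, because $\theta$ is concave.

\noindent{\bf(b)} The usual $O(\epsilon^{-2})$ estimate bounds $\sum_ks_\beta(x^k)^2$ and is independent of the dimension. Corollary \ref{complexity} improves the exponent at the price of a constant that depends on the family.
\end{remark}

\section{Applications to image reconstruction}\label{sec5}

Consider images with $P=n_1n_2$ pixels. Let $\mathcal D:\R^P\to\R^{2P}$ be the finite difference operator, so that $\|\mathcal D\|\le\sqrt8$. Let $\|\cdot\|_{\rm tv}$ be the norm on $\R^{2P}$ that defines either the isotropic or the anisotropic TV. In both cases $\|a\|\le\|a\|_{\rm tv}\le\sqrt{2P}\|a\|$. Throughout this section $\mu_k\le\om$.

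For fixed $P$, each model below forms finitely many definable families in $\R_{\exp}$, with all its numerical data as parameters. With $\theta_3$, or with $\theta_5$ for a fixed rational $q$, it has algebraic format $(O(P),O(1))$. Indeed, $t=\|a\|$ and $y\in\partial\|\cdot\|(a)$ are expressed by $t\ge0$, $t^2=\|a\|^2$, $\|y\|^2\le1$ and $\langle y,a\rangle=t$, and the normal cone of a box is expressed by complementarity conditions. In these cases the constants $C_P$ below are $2^{O(P)}$.

\subsection{Gray image deblurring}

Let $\mathcal A:\R^P\to\R^P$ be linear, $b\in\R^P$ and $\nu\ge0$. The deblurring model of \cite{LPZ} is
\begin{equation}\label{deblur-model}
 \min_{x\in[0,1]^P}\ \sum_{i=1}^P\theta(|(\mathcal Ax-b)_i|)+\nu\|\mathcal Dx\|_{\rm tv}.
\end{equation}
The zero norm is the limit of $\theta_3$ as $\varepsilon\to0$, and of $\theta_4$ as $\varepsilon\to\infty$. In both limits $\theta'(0)\to\infty$.

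\begin{corollary}\label{deblur}
Let $\theta=\theta_3$ with $\varepsilon>0$, or $\theta=\theta_4$ with $\varepsilon\ge1$. Put $\Lambda:=\sqrt{1+\nu}\,\ln(3+\theta'(0)\|\mathcal A\|)$. Every run of Algorithm \ref{alg} on \eqref{deblur-model} converges to a stationary point, and
\[
 \sum_k\|x^{k+1}-x^k\|\le C_P(2+\om)\Big(\sqrt\varrho+\frac\Lambda{\sqrt{\ug}}\Big),\qquad
 \sum_ks_{\varrho\og}(x^k)\le C_P(2+\om)\big(\varrho\og+\sqrt{\varrho\og}\,\Lambda\big),
\]
where $C_P$ depends only on $P$.
\end{corollary}
\begin{proof}
Let $h$ be the indicator of the box, and let $B$ contain the box. Since $0\le\theta\le2$, we may take $E=2P(1+\nu)$. Direct integration gives $\sup|H|=\pi$ for $\theta_3$, and $\sup|H|=\sqrt{2\pi/(1-e^{-\varepsilon})}<4$ for $\theta_4$. Therefore
\[
 R\le\sqrt P,\quad J\le8P,\quad M_\psi\diam T(K)\le4\nu P,\quad M_h\le\sqrt P\,(\theta'(0)\|\mathcal A\|+4\nu).
\]
To obtain a logarithm in place of $\sqrt{M_h}$, we sharpen \eqref{convex-term} for the box. Put $Z:=M_h+\sqrt{2\beta E}$ and $t_l:=\min\{z_l,1-z_l\}$. In Lemma \ref{key} with $\Delta\le E$, the inclusion $\zeta\in\partial_\Delta h(z)$ gives $|\zeta_l|t_l\le\Delta$, and \eqref{mult-bound} gives $|\zeta_l|\le Z$. Hence, when $t_l>0$,
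\[
 |\zeta_l|\le\sqrt\Delta\,g(t_l),\qquad\text{where }\ g(t):=\min\big\{\sqrt{Z/t},\ \sqrt E/t\big\}.
\]
Since $\dot z_l=0$ almost everywhere on $\{t_l=0\}$, inequality \eqref{convex-term} for $h$ can be replaced by
\[
 h(z(r''))-h(z(r'))=0\le\int_{r'}^{r''}\langle\zeta,\dot z\rangle\,dr+\sqrt\Delta\sum_{l=1}^P\int_{[r',r'']\cap\{t_l>0\}}g(t_l)|\dot z_l|\,dr.
\]
Each $z_l$ is monotone on a piece. So in the proof of Proposition \ref{prop-S}, the term $2\sqrt{\len(\zeta)\len(z)}$ is replaced by $2P\int_0^1g$. Splitting this integral at $\min\{1,E/Z\}$ gives
\[
 \int_0^1g\le\sqrt E\,\big(2+\ln(1+Z/E)\big)\le\sqrt E\,\big(2+\ln(3+\theta'(0)\|\mathcal A\|)\big)+\sqrt{2\beta}.
\]
Thus $\sqrt E+S\le C_P(\sqrt\beta+\Lambda)$ for every $\beta>0$. Now use the first inequality of \eqref{sum-ineq} in the proofs of Theorem \ref{main} and Corollary \ref{complexity}, with $\widetilde\gamma=\og$ by Remark \ref{rem-gamma} (a).
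\end{proof}

\subsection{Color image inpainting}

Let $\mathcal P_\Omega$ be the projection onto the observed pixels, let $\nu,\lambda>0$, and let $r_0\le\min\{n_1,n_2\}$. In \cite{LPZ}, each color channel is recovered from
\begin{equation}\label{inpaint-model}
 \min_{U,V}\ \sum_{i,j}\theta_5\big(|(\mathcal P_\Omega(UV^\top)-b)_{ij}|\big)+\nu\|\mathcal D(UV^\top)\|_{\rm tv}+\lambda(\|U\|_{2,1}+\|V\|_{2,1}),
\end{equation}
where $U\in\R^{n_1\times r_0}$, $V\in\R^{n_2\times r_0}$, and $\|\cdot\|_{2,1}$ is the sum of the norms of the columns.

\begin{corollary}\label{inpaint}
Every run of Algorithm \ref{alg} on \eqref{inpaint-model} converges to a stationary point. With $\Theta_0:=\Theta(x^0)$,
\[
 \sum_k\|x^{k+1}-x^k\|\le C_P(2+\om)\bigg(\frac{\sqrt\varrho\,\Theta_0}\lambda+\sqrt{\frac{\Theta_0}{q\,\ug}}\bigg),
\]
where $C_P$ depends only on $P$. The data $b,\Omega,\nu$ and $\varepsilon$ enter only through $\Theta_0$.
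\end{corollary}
\begin{proof}
All terms of \eqref{inpaint-model} are nonnegative, so we may take $E=\Theta_0$. On the sublevel set each term is at most $\Theta_0$, which gives $\|x\|\le\Theta_0/\lambda$ and $\|T(x)\|\le\Theta_0/\nu$. Let $B$ be the ball of radius $\Theta_0/\lambda$ centered at the origin. Since $\Lip h\le\lambda\sqrt{2r_0}$ and $\Lip\psi\le\nu\sqrt{2P}$, we get
\[
 R\le2\Theta_0/\lambda,\qquad M_hR\le2\sqrt{2r_0}\,\Theta_0,\qquad M_\psi\diam T(K)\le2\sqrt{2P}\,\Theta_0.
\]
From $\theta_5'(t)\le qt^{q-1}$ we obtain $|H(t)|\le2\sqrt{\theta_5(|t|)/q}$, so $J\le4P\sqrt{\Theta_0/q}$. The claim follows from Theorem \ref{main}.
\end{proof}

\section{Worst-case examples}\label{sec6}

In this section $\theta(t)=t$ and $h=0$, so that $|H(t)|=2\sqrt{|t|}$ and $M_h=0$. All runs use $\gamma_{k,0}=\ug=\gamma$, and every first trial is accepted. For a block $u$ of the variables and $L>0$, we use the pair
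\begin{equation}\label{gadget}
 T(x)=(u,\|u\|^2),\qquad\psi(a,a_0)=\frac L2\max\{\|a\|^2-a_0,\,0\}.
\end{equation}
It satisfies $\psi\circ T\equiv0$, while its contribution to the model at $x^k$ is $\frac L2\|u-u^k\|^2$.

\subsection{Dependence on the dimension and the degree}

The next construction adapts Nesterov's Chebyshev-Rosenbrock functions \cite{GO}. Let $\mathsf C_d$ be the Chebyshev polynomial of degree $d$.

\begin{proposition}\label{lower}
Let $d,l\ge2$ be integers, $\gamma>0$, and $L:=\max_{[-2,2]}|\mathsf C_d''|\ge4$. There is a problem with $n=p=l+1$ and algebraic format $(O(l),d)$, and a run with $\mathcal Q_{k,0}=\gamma\mathcal I$ and $\mu_k=2$ that stays in a ball $B$, such that
\[
 R=O(\sqrt l),\qquad W=O(l\sqrt L),\qquad
 \sum_k\|x^{k+1}-x^k\|\ge\frac{d^{\,l-1}}6\Big(1+\sqrt{L/\gamma}\Big).
\]
The implied constants are absolute. In particular, the length is at least $c\,l^{-1}d^{\,l-1}(R+W/\sqrt\gamma)$ for an absolute constant $c>0$.
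\end{proposition}
\begin{proof}
Write $x=(u,\tau)\in\R^l\times\R$, take $T,\psi$ from \eqref{gadget}, and let
\[
 F(x)=\big(\alpha u_1,\ u_2-\mathsf C_d(u_1),\ \dots,\ u_l-\mathsf C_d(u_{l-1})\big),\qquad x^0=(1,\dots,1,0).
\]
This problem has the stated format. We have $\Theta=\|F\|_1$, and we take $E=\Theta(x^0)=\alpha$. Put $\kappa=d^{l-1}$ and $\eta=1/(4\kappa^2)$, and recall that $\mathsf C_\kappa$ is the $(l-1)$-fold composition of $\mathsf C_d$. The inequality $\Theta(x)\le\alpha$ forces $|u_1|\le1$. Choose $\alpha\in(0,1]$ so small that $\sqrt{2\alpha/\gamma}\le\eta$ and that $\Theta(x)\le\alpha$ also forces
\begin{equation}\label{tube}
 u\in[-3/2,3/2]^l\qquad\text{and}\qquad|u_l-\mathsf C_\kappa(u_1)|\le1/4.
\end{equation}

Suppose that $\Theta(x^k)\le\alpha$ and that $x^k$ is not stationary. The model is nonnegative, so $G_k:=\Theta(x^k)-\min\Theta_{k,0}$ lies in $(0,\alpha]$. Let $(u^{k+1},\tau^k)$ be the exact minimizer of $\Theta_{k,0}$. Set $\tau^{k+1}=\tau^k\pm\sqrt{G_k/\gamma}$, with the minus sign exactly when $\tau^k>0$. Then $\Theta_{k,0}(x^{k+1})=\min\Theta_{k,0}+G_k/2$, so \eqref{inexact} holds with $\mu_k=2$. Strong convexity in $u$ gives
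\begin{equation}\label{ustep}
 \tfrac12(L+\gamma)\|u^{k+1}-u^k\|^2\le G_k.
\end{equation}
Hence $\|u^{k+1}-u^k\|\le\eta$ and $u^{k+1}\in[-2,2]^l$. The $\ell_1$-norm of the linearization error of $F$ is then at most $\frac L2\|u^{k+1}-u^k\|^2$, so the test in step 2(b) is passed. This defines a run with $|\tau^k|\le1$, which stays in the ball $B$ of radius $2\sqrt l$ centered at the origin.

We have $R\le4\sqrt l$, $J\le4l$ and $\diam T(K)\le8l$, and \eqref{Mpsi} gives $M_\psi\le4L\sqrt l$. These estimates prove the bounds on $R$ and $W$.

By Theorem \ref{main}, the run converges to a stationary point. The matrix $\partial F/\partial u$ is invertible everywhere, so the model decreases along the Newton direction unless $F=0$. Therefore $u_1^k\to0$. For $0\le j\le\lfloor\kappa/2\rfloor$, put $t_j=\cos(j\pi/\kappa)\ge0$, and let $k_j$ be the first index with $u_1^{k_j}\le t_j+\eta$. The indices $k_j$ are nondecreasing, and $|u_1^{k_j}-t_j|\le\eta$. Since $\mathsf C_\kappa(t_j)=(-1)^j$ and $|\mathsf C_\kappa'|\le\kappa^2$ on $[-1,1]$, \eqref{tube} gives $|u_l^{k_j}-(-1)^j|\le1/2$. Thus
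\[
 \sum_k\|u^{k+1}-u^k\|\ge\lfloor\kappa/2\rfloor\ge\kappa/3.
\]
Finally, \eqref{ustep} gives $|\tau^{k+1}-\tau^k|\ge\frac12(1+\sqrt{L/\gamma})\|u^{k+1}-u^k\|$, which completes the proof.
\end{proof}

\begin{remark}\label{rem-KL}
This run is admissible with $\varrho=2$. Together with Proposition \ref{prop-N} (ii), it shows that for large $D$ the best constant in \eqref{intro-bound} over the format $(D,d)$ lies between $d^{c_1D}$ and $d^{c_2D}$, with absolute constants $c_1,c_2>0$.

Now fix $l=2$, take $\gamma=L$, and let $d\to\infty$. Then $R+W/\sqrt\gamma$ stays bounded while the length tends to infinity. All these problems are semialgebraic with polynomial $F$ and $T$, so they satisfy the smoothness and KL assumptions of \cite{LPZ}. Those assumptions alone therefore cannot give \eqref{intro-bound}.
\end{remark}

\subsection{Dependence on the parameters and the accuracy}

In the following examples, $B$ is the ball of radius $2$ centered at the origin and $E=\Theta(x^0)$. The format is fixed, and $R$ and $W$ are bounded by absolute constants.

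\begin{example}[The factor $\ug^{-1/2}$, with exact subproblem solutions]
Let $0<\gamma\le1/16$ and $F(x)=2+2(1+\gamma)\sqrt\gamma\,x_1+\gamma x_2^2$ on $\R^2$. Use \eqref{gadget} with $u=x_1$ and $L=1$, and take $\mathcal Q_{k,0}=\gamma\mathcal I$. If $|x_1^k|\le1$ and $|x_2^k|=1$, the exact step is $(-2\sqrt\gamma,-2x_2^k)$, because the linearization of $F$ is positive at the resulting point and the gradient of $\Theta_{k,0}$ vanishes there. The step is accepted, since
\[
 \Theta(x^{k+1})-\Theta(x^{k+1};x^k)=2\gamma\le\tfrac\gamma2\|x^{k+1}-x^k\|^2.
\]
From $x^0=(1,1)$, at least $\gamma^{-1/2}$ steps of length at least $2$ start in $B$.
\end{example}

\begin{example}[The factor $2+\om$]
Let $F(x)=2+x^2/2$ on $\R$, $\psi=0$, $\mathcal Q_{k,0}=\gamma=1$, $\mu_k=\om$ and $x^0=1$. If $|x^k|\le1$, then $\Theta_{k,0}=\Theta$ on $[-1,1]$. With $\sigma=2/(2+\om)$, the points $x^{k+1}=-\sqrt{1-\sigma}\,x^k$ therefore form a run. Its length is at least $\sum_k(1-\sigma)^{k/2}\ge1/\sigma=(2+\om)/2$.
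\end{example}

\begin{example}[The factor $\sqrt\varrho$ and the order $1/\epsilon$]
Let $F(x)=\alpha x_1$ on $\R^2$ with $0<\alpha\le1$, let $\psi=0$ and $x^0=(1,0)$, and solve the subproblems exactly.

First let $\mathcal Q_{k,0}$ have eigenvalue $\gamma$ on $(1,(-1)^k\sqrt\varrho)$ and eigenvalue $\varrho\gamma$ on the orthogonal direction. For small $\alpha$, and as long as $x_1^k\ge1/2$, the step is a fixed negative multiple of $(2\sqrt\varrho,(-1)^k(\varrho-1))$. These steps start in $B$ and have total length at least $\sqrt\varrho/4$, while $W\to0$ as $\alpha\to0$.

Next let $\mathcal Q_{k,0}=\gamma\mathcal I$ and $\alpha=2\epsilon$. As long as $x_1^k\ge\alpha/\gamma$, the step has length $\alpha/\gamma$ and $s_\beta(x^k)=2\epsilon$ for all $\beta\ge\gamma$. So at least $\lfloor\gamma/(2\epsilon)\rfloor$ iterates have residual greater than $\epsilon$, which matches Corollary \ref{complexity}.
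\end{example}

\section{Conclusion}\label{sec7}

For definable data, we have turned the finite length theorem of Li, Pan and Zeng into a bound that is uniform over a family of problems, requires only $C^1$ mappings, and has the best possible dependence on each parameter of the method. The same argument shows that the worst-case complexity of the method over such a family is of order $1/\epsilon$ when the proximal parameters stay bounded. Two questions remain open. We have no explicit value of $N$ for transcendental fidelity functions such as $\theta_4$. Also, although the exponential growth of $N$ is unavoidable for model \eqref{model}, we do not know whether it occurs for convolution operators with TV regularization.

\end{document}
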